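# A Short Proof of Exponential Opinion Steering in Signed Time-Varying Networks with Pinned Root Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Priya and Tripathy on steering opinions in signed, time-varying directed networks. The weights are bounded, and a fixed set of agents reaches all others by $\delta$-paths in every time window of a fixed length. The input is a feedforward term plus a nonnegative diagonal feedback whose gains are bounded away from zero on that set. We show that every closed-loop solution converges exponentially to the prescribed target, with an explicit rate and without structural balance. One change of variables makes every coordinate nondecreasing, and the pigeonhole principle completes the proof. No Dini derivatives, Grönwall estimates, induction along paths or earlier consensus theorems are needed.

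## I. INTRODUCTION

A network with both trust and mistrust need not reach agreement. Depending on its connectivity and sign pattern, opinions may polarize, form clusters or decay to neutrality [1]–[3]. Priya and Tripathy [4] ask whether an external input can impose a chosen opinion profile instead. Their main theorem says that a feedforward term, together with feedback on a set of root nodes, does so on uniformly quasi-strongly $\delta$-connected networks with bounded weights and a persistently structurally balanced root set. Their argument uses three preparatory lemmas and then propagates Grönwall estimates through successive layers of followers, in the manner of Shi and Johansson [5].

Several works on unsigned networks bear directly on this theorem. Moreau [6] proves exponential consensus under integral connectivity by applying a two-set estimate repeatedly, gaining one agent each time. Proskurnikov and Cao [7] show that squared magnitudes in a signed network satisfy a Laplacian differential inequality, and they study such inequalities by sorting the states. After a virtual leader is added, the theorem of [4] follows from [7, Theorem 12], which does not involve structural balance. That deduction is brief, but it leaves the convergence argument inside the cited theorem.

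More recent proofs give explicit estimates. Ancona, Bentaibi and Rossi [8] treat a fixed rooted graph that recurs in every window. They combine invariance of the convex hull, exponential barriers, an estimate for one arc, and induction along a path. Cicolani, Continelli and Pignotti [9] allow delays and decaying weights, and iterate Grönwall's inequality along a path.

Our contribution is a proof that dispenses with this propagation of estimates. We attach to each agent a positive, nondecreasing number $w_i$. As long as some of these numbers are below $1$, one of those gains a fixed amount in each window. This can happen only a bounded number of times, and once all the numbers have reached $1$ the error has contracted.

Two ingredients are borrowed. The passage to squared errors is from [7]. The exponential factor in $w_i$ is the familiar shift that makes a Metzler matrix nonnegative, and the resulting monotonicity corresponds to the barrier property in [8, Proposition 8]. To our knowledge, what is new is replacing the induction by a count at one fixed level, with a single inequality supplying both the count and the bound on the error.

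Section II fixes notation, and Section III states the problem. Section IV contains the entire proof. Section V works out an example, Section VI compares the argument with earlier ones, and Section VII concludes.

## II. NOTATIONS AND PRELIMINARIES

### Notations

The agents form the set $V=\{1,\dots,N\}$, with $N\ge2$. Sums over $j$ range over $V$. We write $\|\mathbf y\|=\max_i|y_i|$, and "a.e." means almost everywhere.

### Preliminaries

The real weight $a_{ij}(t)$ measures the influence of agent $j$ on agent $i$. It belongs to the arc $(j,i)$, directed from $j$ to $i$. The signed Laplacian $L(t)$ has diagonal entries $\sum_j|a_{ij}(t)|$ and off-diagonal entries $-a_{ij}(t)$.

A *solution* of a differential equation is a locally absolutely continuous function on $[t_0,\infty)$ that satisfies the equation a.e.

## III. PROBLEM STATEMENT

### A. Network dynamics and assumptions

For $t\ge t_0$, the opinions obey

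$$
\dot{\mathbf x}(t)=-L(t)\mathbf x(t)+\mathbf u(t). \tag{1}
$$

We keep the assumptions of [4], with piecewise continuity relaxed to measurability.

- **(A1)** Each $a_{ij}$ is measurable.
- **(A2)** $a_{ii}\equiv0$ for all $i$.
- **(A3)** There is $M_0>0$ such that $\int_{t_1}^{t_2}|a_{ij}(r)|\,dr\le M_0(t_2-t_1)$ for all $i,j$ and all $t_0\le t_1<t_2$.

By the Lebesgue differentiation theorem, (A3) gives $|a_{ij}|\le M_0$ a.e. Hence

$$
\sum_j|a_{ij}(t)|\le (N-1)M_0\quad\text{a.e.} \tag{2}
$$

### B. Arcs and connectivity

Fix $\delta>0$ and $T>0$.

**Definition 1.** The arc $(j,i)$ is a *$\delta$-arc* on $[t,t+T)$ if $\int_t^{t+T}|a_{ij}(r)|\,dr\ge\delta T$. A *$\delta$-path* on that window is a directed path of such arcs.

**Definition 2.** A nonempty set $S\subseteq V$ is a *root set* if, for every $t\ge t_0$ and every $v\in V\setminus S$, some $\delta$-path on $[t,t+T)$ leads from a node of $S$ to $v$.

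The paths may change from window to window. The fixed root node set of [4, Theorem 1] is a root set in this sense.

### C. Targeted opinion formation

Given a target $\mathbf x_d\in\mathbb R^N$, the controller of [4] is

$$
\mathbf u(t)=L(t)\mathbf x_d-K(t)\bigl(\mathbf x(t)-\mathbf x_d\bigr),\qquad K=\operatorname{diag}(k_1,\dots,k_N). \tag{3}
$$

We require only the following of the gains.

- **(P)** There is $\underline\kappa>0$ such that, for all $t\ge t_0$, $k_i(t)\ge\underline\kappa$ for $i\in S$ and $k_i(t)\ge0$ for $i\notin S$.

This includes conditions (P1)–(P2) of [4], where the gains are continuous a.e. and vanish outside $S$. No upper bound on the gains is imposed. If they are locally integrable, each initial state determines a unique solution by Carathéodory's theorem [10]. The results below hold for every solution, with or without that extra condition.

By (1) and (3), the error $\mathbf e=\mathbf x-\mathbf x_d$ satisfies

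$$
\dot e_i=\sum_j\bigl(a_{ij}e_j-|a_{ij}|e_i\bigr)-k_ie_i. \tag{4}
$$

The goal is to show that $\mathbf e(t)\to\mathbf 0$ exponentially.

## IV. CONTROLLER ANALYSIS

One lemma precedes the main theorem. Put $\kappa_i=\underline\kappa$ for $i\in S$ and $\kappa_i=0$ otherwise, and let

$$
\lambda=(N-1)M_0+\underline\kappa .
$$

**Lemma 1.** *Assume (A1)–(A3) and (P), and let $\mathbf e$ solve (4). Fix $s\ge t_0$ and $m>\|\mathbf e(s)\|^2$, and define*

$$
w_i(t)=\exp\bigl(\lambda(t-s)\bigr)\Bigl(1-\frac{e_i(t)^2}{m}\Bigr),\qquad t\ge s.
$$

*Then every $w_i$ is positive and nondecreasing, and*

$$
\dot w_i\ \ge\ \kappa_i+\sum_j|a_{ij}|\,w_j\quad\text{a.e.} \tag{5}
$$

*Proof.* Multiply (4) by $2e_i$. Since $2a_{ij}e_ie_j\le|a_{ij}|(e_i^2+e_j^2)$ and $2k_i\ge\kappa_i$,

$$
\frac{d}{dt}e_i^2\le\sum_j|a_{ij}|\,(e_j^2-e_i^2)-\kappa_ie_i^2\quad\text{a.e.}
$$

The $w_i$ are locally absolutely continuous, and in terms of them this reads

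$$
\dot w_i\ge\Bigl(\lambda-\kappa_i-\sum_j|a_{ij}|\Bigr)w_i+\kappa_i\exp\bigl(\lambda(t-s)\bigr)+\sum_j|a_{ij}|\,w_j .
$$

The first bracket is nonnegative by (2). Thus, on any interval where all the $w_j$ are nonnegative, (5) holds and all of them are nondecreasing. They are positive at time $s$, so there can be no first time at which one of them vanishes. They therefore stay positive, and the conclusions hold on $[s,\infty)$. ∎

**Theorem 1.** *Assume (A1)–(A3). Let $S$ be a root set, and let the gains satisfy (P). Set*

$$
\gamma=T\min\{\delta,\underline\kappa\},\qquad q=\lceil1/\gamma\rceil,\qquad \tau=NqT,\qquad \rho=\sqrt{1-\exp(-\lambda\tau)}<1 .
$$

*Then, for every target $\mathbf x_d$, every solution of (1) with input (3) satisfies*

$$
\|\mathbf x(t)-\mathbf x_d\|\le\rho^{\lfloor(t-t_0)/\tau\rfloor}\,\|\mathbf x(t_0)-\mathbf x_d\|,\qquad t\ge t_0. \tag{6}
$$

*In particular, $\mathbf x(t)\to\mathbf x_d$ exponentially.*

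*Proof.* Take $s$, $m$ and $w_i$ as in Lemma 1. Call agent $i$ *low* at time $t\ge s$ if $w_i(t)<1$.

**Step 1 (One window).** *If there are low agents at time $t$, then one of them satisfies $w_i(t+T)\ge w_i(t)+\gamma$.*

If some $i\in S$ is low, (5) gives $w_i(t+T)-w_i(t)\ge\underline\kappa T\ge\gamma$. Otherwise, follow a $\delta$-path on $[t,t+T)$ from $S$ to a low agent. It contains an arc $(j,i)$ with $w_j(t)\ge1>w_i(t)$. Since $w_j$ is nondecreasing, (5) gives

$$
w_i(t+T)-w_i(t)\ge\int_t^{t+T}|a_{ij}(r)|\,dr\ge\delta T\ge\gamma .
$$

**Step 2 (Counting).** *No agent is low at time $s+\tau$.*

Suppose one is. By monotonicity, it is low at each of the $Nq+1$ times $s,\,s+T,\dots,\,s+NqT$. At each of these times, select a low agent as in Step 1. Some agent is selected at least $q+1$ times. Its $w_i$ starts positive, never decreases, and gains at least $\gamma$ in the window after each selection. At its last selection, therefore, $w_i>q\gamma\ge1$. This is a contradiction, since only low agents are selected.

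**Step 3 (Contraction).** The inequalities $w_i(t)>0$ and $w_i(s+\tau)\ge1$ say that $e_i(t)^2<m$ and $e_i(s+\tau)^2\le\rho^2m$. Letting $m\downarrow\|\mathbf e(s)\|^2$ gives

$$
\|\mathbf e(t)\|\le\|\mathbf e(s)\|\quad(t\ge s),\qquad\quad \|\mathbf e(s+\tau)\|\le\rho\,\|\mathbf e(s)\| .
$$

Both hold for every $s\ge t_0$, and (6) follows. ∎

The hypotheses of [4, Theorem 1] imply those of Theorem 1, so this proves that result in full, including the exponential convergence announced there. The set $S$ need not be structurally balanced, strongly connected, or free of incoming arcs.

## V. ILLUSTRATIVE EXAMPLE

Take $N=2$, $S=\{1\}$, $t_0=0$, $k_1\equiv1$, $k_2\equiv0$ and $a_{12}\equiv0$. For $n=0,1,\dots$, let $a_{21}=0$ on $[2n,2n+1)$ and $a_{21}=-1$ on $[2n+1,2n+2)$. The hypotheses hold with $M_0=\underline\kappa=1$, $T=2$ and $\delta=1/2$. From $\mathbf e(0)=(0,1)^\top$, the solution is

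$$
e_1(t)=0,\qquad e_2(t)=\exp\Bigl(-\int_0^t|a_{21}(r)|\,dr\Bigr).
$$

Theorem 1 guarantees a factor $\sqrt{1-\exp(-8)}$ over each period $\tau=4$. The true factor is $\exp(-2)$, so the bound is conservative.

The example also shows that an intermediate estimate in the November 2025 version of [4] cannot be used as written. Let $c$ and $h$ be the largest absolute errors inside and outside $S$. The proof there, following its Lemma 2, uses the upper Dini derivative bound

$$
D^+h\le M_0\operatorname{card}(S)\,(c-h).
$$

On $(0,1)$ we have $c\equiv0$ and $h\equiv1$, so this would read $0\le-1$. The weights can be replaced by their upper bound in that estimate only when $c\ge h$. The theorem itself is correct, as Section IV shows.

## VI. DISCUSSION

The proofs in [4], [6], [8] and [9] share three stages, each of which is shortened or removed here.

1. **Bounding the extreme states.** This is a separate step in those proofs. Here it is the positivity of the $w_i$, which comes from the same inequality as everything else.
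2. **Estimating the effect of one window.** They use Grönwall estimates or a trapping argument to control the competing influence of other neighbors. Here every term of (5) is nonnegative, so unwanted terms are dropped and the remaining one is integrated.
3. **Reaching all agents.** They proceed by induction, with a new and weaker bound for each layer or agent. Here the level $1$ and the gain $\gamma$ never change. Neither the paths nor the order in which agents reach the level has to be tracked.

The price is a weaker constant. Our $1-\rho$ is exponentially small in $1/\gamma$, whereas the corresponding gap in [8], for a fixed recurring graph, is polynomial in the connectivity threshold. The theorem of [4] specifies no rate, so this does not weaken it.

## VII. CONCLUSION

We proved that the controller (3) steers a signed time-varying network exponentially to any target, provided the weights are bounded and the nonnegative gains are bounded away from zero on a fixed root set. The proof consists of the monotonicity inequality (5) and one application of the pigeonhole principle. It recovers the theorem of Priya and Tripathy without the structural balance hypothesis and gives the explicit estimate (6).
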